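# Nearly Lagrangian Multiplier Preserving Online Algorithms for Prize-collecting Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi, Liaghat, and Panigrahi showed that an online algorithm for prize-collecting Steiner tree can be Lagrangian multiplier preserving (LMP) only if its ratio is linear. We ask how close to LMP an online algorithm can come. Call an algorithm $(\alpha,\varepsilon)$-LMP if its expected connection cost plus $\alpha$ times its expected penalty is at most $(1+\varepsilon)\alpha$ times the optimum. For edge-weighted Steiner tree with a known graph and a known bound $k$ on the number of terminals, we show that for every $0\le\varepsilon\le1/2$ the best randomized ratio against an oblivious adversary is
$$\Theta\big(\min\{k,\ \log k\cdot\log\min\{k,1/\varepsilon\}+\log(1/\varepsilon)\}\big).$$
In particular, the ratio stays at $\Theta(\log^2k)$ as $\varepsilon$ falls from $1/k$ to $k^{-\log k}$. The bound $O(\log k\log(1/\varepsilon))$ is attained in polynomial time and extends to Steiner forest. Our algorithm with ratio $O(\log^2k+\log(1/\varepsilon))$ is not efficient. For deterministic algorithms and $\varepsilon\ge k^{-1/2}$, the best ratio is $\Theta(\varepsilon^{-1}\log k)$. We also give a generic reduction that produces nearly LMP algorithms from online network design algorithms that are competitive against the fractional optimum.

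## 1 Introduction

In a prize-collecting (PC) Steiner problem, each connectivity demand may be declined in exchange for a penalty. The most useful offline algorithms for these problems are *Lagrangian multiplier preserving* (LMP): their connection cost plus $\alpha$ times their penalty is at most $\alpha$ times the optimum. Goemans and Williamson [8] achieve this with $\alpha=2$ for edge-weighted (EW) Steiner tree (ST). Könemann *et al* [13] achieve it with $\alpha=O(\log n)$ for node-weighted (NW) ST. The property allows a PC algorithm to serve as a subroutine for quota and budgeted problems (see, e.g., [7]).

Online, Imase and Waxman [11] showed that the competitive ratio of EW-ST with $k$ terminals is $\Theta(\log k)$. Qian, Umboh, and Williamson [14] obtain a logarithmic ratio for EW-PCST and for PC Steiner forest (SF), and simpler analyses for trees appear in [10,17]. Hajiaghayi, Liaghat, and Panigrahi [10] gave a generic reduction from PC problems to their counterparts without penalties. Their NW bounds were later improved by Borst *et al* [3].

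The authors of [10] also considered online LMP algorithms and reported a lower bound of $\Omega(n)$, even for randomized algorithms for EW-PCST. That bound concerns the exact LMP inequality. The closest positive result we know is due to Borst and Venzin [4], who give an online algorithm for PC set cover whose penalty is at most the optimum and whose ratio is linear in the number of sets. In the terminology below, such separate bounds on penalty and cost give a ratio proportional to $1/\varepsilon$. To our knowledge, the optimal tradeoff between the ratio and the slack in the LMP inequality has not been studied.

We call an online algorithm *$(\alpha,\varepsilon)$-LMP* if on every input its solution $H$ satisfies
$$\mathbb E\,[\,w(H)+\alpha\cdot\text{penalty}\,]\le(1+\varepsilon)\,\alpha\cdot OPT.\tag{1}$$
For a service provider, penalties are lost revenue. Inequality (1) then says that an online provider whose links are cheaper by a factor of $\alpha$ earns the optimal offline profit, up to $\varepsilon$ times the total revenue on offer.

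Throughout, the graph and a bound $k\ge2$ on the number of demands are known in advance, and the adversary is oblivious. We write $\log$ for the base-2 logarithm.

**Our Techniques and Contributions.** Our main result determines the tradeoff for trees.

**Theorem 1.** *Let $0\le\varepsilon\le1/2$. The least $\alpha$ for which every graph admits a randomized $(\alpha,\varepsilon)$-LMP online algorithm for EW-PCST with at most $k$ terminals, with no restriction on running time, is*
$$\Theta\big(\min\{k,\ \log k\cdot\log\min\{k,1/\varepsilon\}+\log(1/\varepsilon)\}\big).$$

| Slack | $1/k\le\varepsilon\le1/2$ | $k^{-\log k}\le\varepsilon\le1/k$ | $2^{-k}\le\varepsilon\le k^{-\log k}$ | $\varepsilon\le2^{-k}$ |
|---|---|---|---|---|
| Ratio | $\Theta(\log k\log(1/\varepsilon))$ | $\Theta(\log^2k)$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(k)$ |

**Table 1.** The optimal randomized ratio for online EW-PCST.

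Thus the linear lower bound applies only to exponentially small slack. The first column of Table 1 can be attained efficiently, even for forests. Randomization improves the dependence on $\varepsilon$ exponentially.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Online EW-PCSF admits polynomial-time $(\alpha,\varepsilon)$-LMP algorithms with $\alpha=O(\log k\log(1/\varepsilon))$ (randomized) and $\alpha=O(\varepsilon^{-1}\log k)$ (deterministic). If $\varepsilon\ge k^{-1/2}$, the deterministic bound is optimal, even for EW-PCST.*

The randomized algorithm simulates a *cascade* of $O(\log(1/\varepsilon))$ copies of a cost-sharing scheme. Each copy is twice as likely to be implemented as the previous one, and is financed by the penalties that the previous one saves. Geometrically increasing probabilities are familiar from ski rental [12] and from Awerbuch *et al* [1]. The cascade does not depend on the problem, so it also makes the reduction of [10] nearly LMP at the price of a factor $O(\log(1/\varepsilon))$.

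**Theorem 3.** *Suppose an online network design problem on $n$-vertex graphs has a $\gamma$-competitive algorithm against the fractional optimum. Then for $0<\varepsilon\le1/2$, its PC version has a randomized $(\alpha,\varepsilon)$-LMP algorithm with $\alpha=O(\gamma\log n\log(1/\varepsilon))$.*

We may take $\gamma=O(\log^2n)$ for NW-ST [10], $\gamma=O(\log^3n)$ for NW-SF [9], and $\gamma=O(\log n)$ for planar NW-SF [9].

**Corollary 1.** *For $0<\varepsilon\le1/2$, online NW-PCST, NW-PCSF, and planar NW-PCSF admit randomized $(O(\log^cn\log(1/\varepsilon)),\varepsilon)$-LMP algorithms with $c=3$, $4$, and $2$ respectively.*

The plateau in Table 1 needs a different idea, because the cascade pays the online factor $\log k$ each time the probability doubles. By the minimax theorem, we may assume that the input and the optimal tree come from a known distribution. We then buy samples from the posterior distribution of the optimal tree, which costs only a constant factor per doubling. Between samples, we pay for local repairs wherever the posterior has risen sharply. A martingale inequality bounds the total of these rises independently of $\varepsilon$. The combination of minimax duality with posterior sampling is borrowed from online learning [5,16].

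Our lower bounds add decoy terminals to the diamond graphs of [11]. These graphs can have quasi-polynomially many vertices, so optimality refers to the parameter $k$. We leave open the exact tradeoff in terms of $n$. We also leave open whether the plateau can be attained in polynomial time, and whether it holds for forests.

## 2 Online Nearly LMP Network Design

**Problem.** We use the framework of [10]. The graph $G=(V,E)$ has non-negative vertex weights $w$, and $\delta(S)$ denotes the neighbors of $S$ outside $S$. A demand is a function $f:2^V\to\{0,1\}$. A vertex set $H$ *serves* $f$ if it meets $\delta(S)$ whenever $f(S)=1$. A fractional solution is a vector $x\in[0,1]^V$ with $x(\delta(S))\ge f(S)$ for all $S$.

In EW-SF, the weights are on edges and a demand is a pair of vertices to be connected. In EW-ST, one vertex of every pair is a fixed root $r$. For EW problems, we contract edges of weight zero and write $d(\cdot,\cdot)$ for shortest-path distance.

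**Online Setting.** Demand $t$ arrives with a penalty $\pi_t\ge0$. The algorithm may enlarge $H$, and it pays $\pi_t$ irrevocably if the demand is then unserved.

We call $p_t=\alpha\pi_t$ the *prize* of demand $t$. Given a comparison solution $H^*$ of weight $W$, a demand is *good* if $H^*$ serves it and *bad* otherwise. All our upper bounds establish, for arbitrary prizes and every $H^*$, that
$$\mathbb E\,[\,w(H)+p(\text{unserved})\,]\le\alpha W+(1+\varepsilon)\,p(\text{bad}).\tag{2}$$
This implies (1). For example, in EW-PCSF, buy a shortest path for a demand exactly when its length is at most the prize. A good demand then costs at most $W$, and a bad demand costs at most its prize. Hence (2) holds with $\alpha=k$ and $\varepsilon=0$.

We use an online version of summable cost shares [15]. A *$\beta$-scheme* receives demands with bids $b_t\ge0$. It charges a payment $y_t\in[0,b_t]$, and it either accepts and serves the demand or rejects it. Payments and acceptance decisions are deterministic, and the following hold:

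1. A rejected demand pays its whole bid.
2. The expected weight of the scheme's solution is at most $\sum_ty_t$.
3. For every $H^*$, the good demands pay at most $\beta W$ in total.

**Algorithm.** Let $L=\lceil\log(1/\varepsilon)\rceil$ and $a_i=2^{i-L}$ for $0\le i\le L$. Simulate copies $0,\dots,L$ of a $\beta$-scheme. At the start, draw $U$ uniformly from $[0,1]$. The purchases of copy $i$ are actually made if $U\le a_i$.

A demand with prize $p$ receives a budget of $p/2$. It visits the copies in increasing order, and bids its remaining budget at each one. It stops at its first rejection.

**Lemma 1.** *For $0<\varepsilon\le1/2$, this algorithm satisfies (2) with $\alpha=3(L+1)\beta$. A deterministic $\beta$-scheme also yields a deterministic algorithm satisfying (2) with $\alpha=2\beta/\varepsilon$.*

*Proof.* Consider a demand that pays $y^i$ to copy $i$, and let $y=\sum_iy^i\le p/2$. Charge it $\sum_ia_iy^i+p\cdot\Pr[\text{unserved}]$. By property 2, the charges cover the left side of (2). We claim that the charge is at most $2(1+\varepsilon)y$.

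- If every copy accepts, the demand is always served and the charge is at most $y$.
- If copy $i\ge1$ rejects, then $y=p/2$. Copy $i-1$ has accepted, so the charge is at most $a_ip/2+(1-a_{i-1})p=p$.
- If copy $0$ rejects, then $y=p/2$ and the charge is at most $a_0p/2+p\le(1+\varepsilon)p$.

So the bad demands are charged at most $(1+\varepsilon)p(\text{bad})$. By property 3, the good demands are charged at most $2(1+\varepsilon)(L+1)\beta W$.

For the deterministic algorithm, run one copy with bids $\varepsilon p_t$. A rejected demand has $p_t=y_t/\varepsilon$. The left side of (2) is therefore at most $(1+\varepsilon)\sum_ty_t/\varepsilon\le(1+\varepsilon)(p(\text{bad})+\beta W/\varepsilon)$. ∎

Theorem 3 follows from Lemma 1 and the next lemma, which uses the standard multiplicative update of Buchbinder and Naor [6].

**Lemma 2.** *An algorithm that is $\gamma$-competitive against the fractional optimum yields a $4\gamma\ln(n+1)$-scheme.*

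*Proof.* Initialize $x_v=1$ if $w_v=0$, and $x_v=0$ otherwise. When $f$ arrives, repeat the following while some $S$ has $f(S)=1$ and $x(\delta(S))<1/2$. Raise every $x_v$ with $v\in\delta(S)$ at rate $(x_v+1/n)/w_v$ until $x(\delta(S))=1$, and charge $4\gamma$ per unit of time. If the bid runs out, stop and reject. Otherwise accept, and pass $f$ to the given algorithm.

The weight $w\cdot x$ grows at rate at most $2$, and $\min\{1,2x\}$ is feasible for all accepted demands. So the expected weight bought is at most $2\gamma\,w\cdot x$, which is at most the total payment.

A variable $x_v$ is raised for a total time of at most $w_v\ln(n+1)$. While a good demand is paying, the variable of some vertex of $H^*$ is being raised. This proves property 3. ∎

The upper bounds of Theorem 2 follow from the next scheme. It combines local cost shares, as in Umboh [17], with counting merges at each scale, as in Berman and Coulston [2].

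**Lemma 3.** *EW-SF has a deterministic polynomial-time $O(\log k)$-scheme.*

*Proof.* Scale the edge weights to be at least $2$. For each level $j\ge0$, we maintain *deposits* at vertices and a set $Z_j$ of *portals*.

Let a pair $\{u,v\}$ arrive with $2^J\le d(u,v)<2^{J+1}$. For each $x\in\{u,v\}$ and each $j\le J$, make the smallest level-$j$ deposit at $x$ that brings the total level-$j$ deposit within distance $2^{j-1}$ of $x$ to at least $2^j$. The demand pays six times what it deposits. If the bid runs out, stop and reject.

Otherwise accept. For each such $x$ and $j$, choose a portal $z_j(x)\in Z_j$ within distance $2^j$ of $x$, first adding $x$ to $Z_j$ if there is none. Note that $z_0(x)=x$. For $j<J$, the pairs $(z_j(x),z_{j+1}(x))$ are *links of level $j$*. The pair $(z_J(u),z_J(v))$ is a link of level $J$. For each link in turn, buy a shortest path if its ends are not yet connected. This connects $u$ to $v$.

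A link of level $j$ has length at most $4\cdot2^j$. The bought links of level $j$ form a forest on $Z_j\cup Z_{j+1}$. Hence the total weight is at most
$$\sum_j4\cdot2^j(|Z_j|+|Z_{j+1}|)\le6\sum_j2^j|Z_j|.$$
The portals of $Z_j$ are more than $2^j$ apart. The balls of radius $2^{j-1}$ around them are therefore disjoint, and each holds a level-$j$ deposit of at least $2^j$. This proves property 2.

For property 3, a good demand that deposits at level $j$ lies in a component $K$ of $H^*$ with $w(K)\ge2^j$. By cutting an Euler tour of a spanning tree, we can partition the vertices of $K$ into at most $5w(K)/2^j$ sets of diameter at most $2^{j-1}$. Each set holds a level-$j$ deposit of at most $2^j$, as one sees by considering the last deposit made in it. So the good demands deposit at most $\min\{5W,\,2k\cdot2^j\}$ at level $j$, and nothing if $2^j>W$. The sum over $j$ is $O(W\log k)$. ∎

## 3 An Asymptotically Optimal Algorithm for Small Slack

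The following theorem completes the upper bound of Theorem 1.

**Theorem 4.** *For every graph and every $0<\varepsilon\le1/2$, there is a randomized online algorithm for EW-PCST that satisfies (2) with $\alpha=O(\log^2k+\log(1/\varepsilon))$.*

**An Auxiliary Bayesian Problem.** Let $v_t$ be the $t$-th terminal and let $d_t=d(r,v_t)$. Suppose that a sequence of $k$ demands and a tree $H^*\ni r$ are drawn from a known joint distribution with finite support. Let $\mathcal F_t$ denote the first $t$ demands with their prizes, and put
$$g_t=\Pr[v_t\in H^*\mid\mathcal F_t].$$

**Lemma 4.** *For every $0<\theta\le1/2$, there is an online algorithm that, given the input, serves each demand $t$ with probability at least $g_t$, and satisfies*
$$\mathbb E[w(H)]\le O(\log^2k+\log(1/\theta))\,\mathbb E[W]+O(\theta\log k)\,\mathbb E\Big[\sum_td_t\Big].$$

*Proof of Theorem 4.* Let $\eta=\varepsilon/4$. We first make the set of inputs finite. Ignore the demands with $d_t=0$ or $p_t<d_t/k$. The good ones among them cost at most $W$ in total, and the bad ones cost at most their prizes.

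For every other demand, let $p'_t$ be $\min\{p_t,d_t\}$ rounded up to a power of $1+\eta$. If an algorithm for the prizes $p'$ leaves the demand unserved, we pay $p_t$ or buy a shortest path, whichever is cheaper. This costs at most $p'_t$. Pad short sequences to length $k$ with demands of prize zero at the root. Since $(1+\eta)^2\le1+\varepsilon$, it suffices to prove (2) for the prizes $p'$ with slack $\eta$.

Consider the finite zero-sum game in which one player picks a deterministic online algorithm and the other picks an input and a tree $H^*\ni r$. The first player pays
$$w(H)+p'(\text{unserved})-\alpha W-(1+\eta)\,p'(\text{bad}).$$
Against any mixed strategy of the second player, use Lemma 4. Then
$$\mathbb E[p'(\text{unserved})]\le\mathbb E\Big[\sum_tp'_t(1-g_t)\Big]=\mathbb E[p'(\text{bad})].$$
Moreover, $\sum_td_t\le kW+k\,p'(\text{bad})$. Take $\theta=c\eta/k^2$ for a small constant $c$. The expected payment is then at most zero for some $\alpha=O(\log^2k+\log(1/\varepsilon))$ that does not depend on the distribution. By the minimax theorem, a single randomized algorithm achieves this against every input and every $H^*$. ∎

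It remains to prove Lemma 4. We treat the possible magnitudes of $W$ separately. Fix a power of two $B$ for which the event $A=\{B/2<W\le B\}$ has positive probability, and let
$$M_t=\Pr[A\mid\mathcal F_t],\qquad g_t^B=\Pr[A\text{ and }v_t\in H^*\mid\mathcal F_t].$$

**Algorithm.** The algorithm $\mathrm{ALG}_B$ maintains a connected subgraph containing $r$. It divides time into *epochs*. The first epoch starts when $M_t\ge\theta$ for the first time. If the current epoch started at time $\tau$, the next one starts when $M_t\ge2M_\tau$ for the first time. The *mass* of the epoch starting at $\tau$ is $m=\min\{1,64M_\tau\}$.

Before the first epoch, $\mathrm{ALG}_B$ buys a shortest path from $r$ to $v_t$ with probability $g^B_t$. Afterwards it processes demand $t$ as follows.

1. If an epoch starts at $t$, then with probability $m$, buy a tree drawn from the distribution of $H^*$ conditioned on $\mathcal F_t$ and $A$.
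2. If $d_t\le B$, then with probability $m/k$, buy a shortest path from $r$ to $v_t$.
3. Let $D_t$ be the distance from $v_t$ to the current subgraph. Given $\mathcal F_t$, this depends only on the algorithm's coins, so the algorithm knows $Q_t(\rho)=\Pr[D_t\le\rho\mid\mathcal F_t]$. Connect $v_t$ to the subgraph by a shortest path in the $g^B_t$ fraction of outcomes where $D_t$ is smallest, breaking ties at random.

In all cases, demand $t$ is served with probability at least $g^B_t$.

**Analysis.** Write $\ln_+x=\max\{0,\ln x\}$. For a positive sequence $Y_0,\dots,Y_k$, define its *total rise* as
$$\Lambda(Y)=\max\sum_i\ln_+\frac{Y_{b_i}}{16\,Y_{a_i}},$$
where the maximum is over families of disjoint intervals $[a_i,b_i]$. The factor $16$ makes small fluctuations free.

**Lemma 5.** *If $Y$ is a martingale with values in $[1/k,2]$, then $\mathbb E[e^{\Lambda(Y)/8}]\le\sqrt{2k}$.*

*Proof.* Maintain a reference value $R_t$ and a counter $\Phi_t$, with $R_0=Y_0$ and $\Phi_0=0$. At time $t+1$, let $x=Y_{t+1}/R_t$. If $1/4<x<4$, change neither. Otherwise set $R_{t+1}=Y_{t+1}$ and $\Phi_{t+1}=\Phi_t+|\ln x|$.

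The value $Y_t$ is always within a factor $4$ of $R_t$. So $\ln_+(Y_b/(16Y_a))\le\Phi_b-\Phi_a$ for $a\le b$, and hence $\Lambda(Y)\le\Phi_k$.

For $x\notin(1/4,4)$, we have
$$\sqrt x\,e^{|\ln x|/8}\le(1+x)/2.\tag{3}$$
Indeed, $x^{5/8}\le(1+x)/2$ holds at $x=4$, and for $x\ge4$ the left side has slope less than $1/2$. The case $x\le1/4$ follows by replacing $x$ with $1/x$.

Now define
$$Z_t=e^{\Phi_t/8}\sqrt{R_t}\cdot\frac{1+Y_t/R_t}{2}.$$
By (3), $Z_{t+1}\le e^{\Phi_t/8}\sqrt{R_t}\,(1+Y_{t+1}/R_t)/2$. So $Z$ is a supermartingale. Finally, $Z_0\le\sqrt2$, and the AM–GM inequality gives $Z_k\ge e^{\Phi_k/8}\sqrt{Y_k}\ge e^{\Phi_k/8}/\sqrt k$. ∎

**Lemma 6.** *The expected total cost of Step 3 is $O(\log^2k)\,B\Pr[A]$.*

*Proof.* For $j\in\mathbb Z$, let $u_{t,j}=(1-Q_t(2^j)/g^B_t)_+$. Set $u_{t,j}=0$ if $g^B_t=0$ or if no epoch has started. Given $\mathcal F_t$, the expected cost of Step 3 at time $t$ is
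$$\int_0^\infty\big(g^B_t-Q_t(\rho)\big)_+\,d\rho\ \le\ g^B_t\sum_j2^ju_{t,j}.$$
Each $u_{t,j}$ is determined by $\mathcal F_t$. By the definition of $g^B_t$, the expected total cost is therefore at most
$$\Pr[A]\cdot\mathbb E\Big[\sum_j2^j\sum_{t\text{ good}}u_{t,j}\ \Big|\ A\Big].\tag{4}$$

On the event $A$, a good demand has $d_t\le B$, so $u_{t,j}=0$ when $2^j\ge B$. The levels with $2^j<B/k$ contribute at most $2B$ in total. At most $1+\log k$ levels remain.

For each remaining level $j$ and each index $s\le k$, define
$$Y^{s,j}_t=\frac1k+\Pr\big[d(v_s,H^*)\le2^{j-1}\ \big|\ \mathcal F_t,A\big].$$
Conditioned on $A$, this is a martingale in $t$ with values in $[1/k,2]$. Let $\Lambda^*$ be the largest total rise among these at most $k^2$ martingales. Lemma 5 and Jensen's inequality give
$$\mathbb E[\Lambda^*\mid A]\le8\ln\big(k^2\sqrt{2k}\big)=O(\log k).\tag{5}$$

Fix an outcome in $A$ and a remaining level $j$. We partition the good demands into *cells*, in order of arrival. A demand joins the cell of an earlier center within distance $2^{j-1}$ if there is one. Otherwise it becomes the center of a new cell. The centers lie on $H^*$ and are more than $2^{j-1}$ apart, so there are at most $4B/2^j$ cells. We claim that every cell $X$ satisfies
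$$\sum_{t\in X}u_{t,j}\le7\ln k+\Lambda^*.\tag{6}$$
Together with (4) and (5), this proves the lemma.

Let $s$ be the center of $X$, and write $Y=Y^{s,j}$. Consider an epoch with start $\tau$ and mass $m$ that contains a nonempty part $X'$ of $X$.

Any two terminals of $X$ are within distance $2^j$. Hence $Q_t(2^j)\ge g^B_{t'}$ whenever $t'<t$ both lie in $X$. Also, $u_{t,j}\le\ln_+(g^B_t/Q_t(2^j))$. So if $Q_t(2^j)\ge q$ for all $t\in X'$, the sum telescopes to
$$\sum_{t\in X'}u_{t,j}\le\ln_+\frac{\max_{t\in X'}g^B_t}{q}.\tag{7}$$

By Step 2, we can always take $q=m/k$. Moreover, $g^B_t\le M_t\le\min\{1,2M_\tau\}\le m$. Thus (7) is at most $\ln k$. We use this bound for the epoch containing $s$ and for the epochs with $M_\tau>1/64$, of which there are at most six.

Every other epoch that meets $X$ has $\tau>s$ and $m=64M_\tau$. The vertex $v_s$ is known at time $\tau$. So with probability $m(Y_\tau-1/k)$, Step 1 buys a tree that comes within distance $2^{j-1}$ of $v_s$. Such a tree is within distance $2^j$ of every terminal of $X$. Hence we can take
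$$q=\max\{m(Y_\tau-1/k),\ m/k\}\ \ge\ mY_\tau/2=32M_\tau Y_\tau.$$
For $t\in X'$, the inequality $d(v_s,v_t)\le2^{j-1}$ is known at time $t$. Therefore
$$g^B_t=M_t\Pr[v_t\in H^*\mid\mathcal F_t,A]\le2M_\tau Y_t.$$
So (7) is at most $\max_{t\in X'}\ln_+(Y_t/(16Y_\tau))$. Epochs are disjoint intervals, so these terms sum to at most $\Lambda(Y)$. This proves (6). ∎

*Proof of Lemma 4.* Run two independent copies of $\mathrm{ALG}_B$ for every $B$. Separately, run the greedy Steiner tree algorithm on the demands with $g_t>1/2$. Output the union of all purchases.

If $v_t\ne r$, then $g_t=\sum_Bg^B_t$. A demand with $g_t\le1/2$ is therefore unserved with probability at most
$$\prod_B(1-g^B_t)^2\le e^{-2g_t}\le1-g_t.$$
All other demands are always served.

The greedy cost $c_t$ of demand $t$ is determined by $\mathcal F_t$, and it is zero unless $g_t>1/2$. So $\mathbb E[c_t]\le2\,\mathbb E[c_t\mathbf 1_{t\text{ good}}]$. Among the good demands given to the greedy algorithm, $c_t$ is at most the distance from $v_t$ to the nearest earlier one or to the root. These distances sum to $O(W\log k)$ [11].

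Now fix $B$. There are at most $1+\log(1/\theta)$ epochs, and $\mathcal F_t$ determines whether one starts at $t$. Hence
$$\mathbb E\Big[\sum_{\text{epochs}}M_\tau\Big]=\mathbb E[\mathbf 1_A\cdot\#\text{epochs}]\le(1+\log(1/\theta))\Pr[A].$$
In each epoch, Steps 1 and 2 cost at most $2mB\le128M_\tau B$ in expectation. Their total is thus $O(\log(1/\theta))B\Pr[A]$. Step 3 is bounded by Lemma 6.

Before the first epoch, demand $t$ costs $g^B_td_t$ in expectation. There are three cases.

- If $d_t>B$, this cost is zero.
- If $d_t<B/k$, it is at most $M_tB/k$. These terms total at most $B\Pr[A]$ in expectation.
- Otherwise it is at most $\theta d_t$. For each $t$, this case arises for at most $1+\log k$ values of $B$.

Summing over $B$ and using $\sum_BB\Pr[B/2<W\le B]\le2\,\mathbb E[W]$ completes the proof. ∎

## 4 Matching Lower Bounds

We now prove the lower bounds in Theorems 1 and 2. A single demand with a large penalty shows that $\alpha\ge2/3$, so we may assume that $k$ is large. Several demands may use the same vertex. They can be made distinct with pendant edges of weight zero.

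Let $P$ be the total prize of an input, and let $\Gamma=\max_{H^*}\,(p(\text{good})-\alpha W)\ge0$. Then $\alpha\cdot OPT=P-\Gamma$. Call a distribution over inputs *unprofitable* if every online algorithm has $\mathbb E[p(\text{served})]\le\mathbb E[w(H)]$. On such a distribution, (1) gives $\mathbb E[P]\le(1+\varepsilon)\,\mathbb E[P-\Gamma]$, that is,
$$\mathbb E[\Gamma]\le\frac{\varepsilon}{1+\varepsilon}\,\mathbb E[P].\tag{8}$$

An *$R$-burst* is a run of identical demands. After each demand, it stops with probability $1/2$, and it always stops after $R$ demands. It reaches length $R$ with probability $2^{1-R}$. At any point, the expected number of its remaining demands, including the current one, is at most $2$.

**Lemma 7.** *Every randomized $(\alpha,\varepsilon)$-LMP algorithm for EW-PCST has $\alpha=\Omega(\min\{k,\log(1/\varepsilon)\})$.*

*Proof.* Let $R=\min\{k,\lfloor\log(1/\varepsilon)\rfloor\}$, with $R=k$ if $\varepsilon=0$. We may assume $R\ge3$. Take one edge of weight $1$ at the root, and issue an $R$-burst with prizes $1/2$ at its other end. This distribution is unprofitable, and $\mathbb E[P]\le1$. If $\alpha\le R/4$, then $\mathbb E[\Gamma]\ge2^{1-R}R/4>2^{-R}\ge\varepsilon$, contradicting (8). ∎

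**Diamond Graphs.** Fix a width $\Delta\ge2$. Let $G_0$ be an edge of weight $1$ with $r$ as one end. Obtain $G_i$ by replacing each edge of $G_{i-1}$ with $\Delta$ parallel paths, each consisting of two edges of weight $2^{-i}$. The new vertices are the *midpoints of level $i$*. The input graph is $G_h$.

The *branch* of a midpoint consists of the edges of $G_h$ that descend from its two edges. For each level $i$, an edge $e$ of $G_h$ lies in the branch of exactly one midpoint, which we denote by $\mu_i(e)$. We use the following fact.

> (∗) A subgraph that connects a midpoint of level $i$ to $r$ has weight at least $2^{-i}$ inside the branch of that midpoint.

Both adversaries below start with the path $G_0$. In stage $i=1,\dots,h$, they select one midpoint for each of the $2^{i-1}$ edges of the current path, and refine the path through the selected midpoints. The final path has weight $1$ and contains every selected midpoint.

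**Lemma 8.** *For $\varepsilon\le1/2$, every randomized $(\alpha,\varepsilon)$-LMP algorithm for EW-PCST has $\alpha=\Omega(\log k\cdot\log\min\{k,1/\varepsilon\})$.*

*Proof.* Let $h=\lfloor\frac12\log k\rfloor$ and $\Delta=2^R$, where the integer $1\le R\le\frac14\log k$ is chosen below. In stage $i$, for each edge of the current path, issue independent $R$-bursts with prizes $2^{-i}/6$ at all $\Delta$ of its midpoints. Select the midpoint with the longest burst, breaking ties uniformly at random. There are at most $2^h\Delta R\le k$ demands.

We show that this distribution is unprofitable. For a bought edge $e$, let $N_e$ count the demands at $\mu_1(e),\dots,\mu_h(e)$ from the step of its purchase onwards. By (∗),
$$p(\text{served})\le\tfrac16\sum_{e\in H}w_eN_e.$$
Condition on the history up to the purchase of $e$, say in stage $i$. The midpoint $\mu_i(e)$ contributes at most $2$ to the expectation of $N_e$. For $a\ge1$, the midpoint $\mu_{i+a}(e)$ receives a burst only if $\mu_{i+1}(e),\dots,\mu_{i+a-1}(e)$ are all selected. By symmetry, this has probability at most $\Delta^{1-a}$. The conditional expectation of $N_e$ is thus at most $2+2\sum_{a\ge1}\Delta^{1-a}\le6$, as required.

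We have $\mathbb E[P]\le h\Delta/6$. The longest of $\Delta$ bursts has length $R$ with probability at least $1-e^{-2}>1/2$. So the final path has expected prize at least $hR/24$.

If $\varepsilon\le1/16$, take $R=\lfloor\log\min\{1/(8\varepsilon),k^{1/4}\}\rfloor$. Then (8) gives $hR/24-\alpha\le\varepsilon h\Delta/6\le h/48$, and hence $\alpha\ge hR/48$.

If $\varepsilon>1/16$, take $R=1$. Then $P=h/6$ and the final path has prize $h/12$. Now (8) gives $h/12-\alpha\le h/18$, and hence $\alpha\ge h/36$. ∎

Lemmas 7 and 8 match the minimum of our three upper bounds, namely $k$, $O(\log k\log(1/\varepsilon))$, and $O(\log^2k+\log(1/\varepsilon))$. This proves Theorem 1. The last lemma completes Theorem 2.

**Lemma 9.** *For $k^{-1/2}\le\varepsilon\le1/2$, every deterministic $(\alpha,\varepsilon)$-LMP algorithm for EW-PCST has $\alpha=\Omega(\varepsilon^{-1}\log k)$.*

*Proof.* Let $\Delta=2$, $R=\lceil1/\varepsilon\rceil$, and $h=\lfloor\log(k/R)\rfloor=\Omega(\log k)$. In stage $i$, select the midpoints uniformly at random. At each selected midpoint, issue demands with prize $2^{-i}/4$ until the algorithm serves one or $R$ have been issued. There are at most $2^hR\le k$ demands. The algorithm is deterministic, so (1) holds for every resulting sequence.

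Give each selected midpoint of level $i$ the value $2^{-i}$. These values sum to $h/2$. Let $x$ be the total value of the midpoints at which a demand is served.

An edge bought in stage $i$ lies in the branch of a selected midpoint of level $i+a$ with conditional probability at most $2^{-a}$. By (∗), it follows that $\mathbb E[x]\le2\,\mathbb E[w(H)]$. The quantity $C=w(H)+p(\text{unserved})$ equals $w(H)+P-x/4$, so
$$\mathbb E[C]\ge\mathbb E[P]+\mathbb E[x]/4.$$
On the other hand, (1) gives $C\le(1+\varepsilon)\min\{P,\alpha\}$. Hence $\mathbb E[x]\le4\varepsilon\,\mathbb E[P]$ and $\mathbb E[P]\le3\alpha/2$.

Every other selected midpoint receives $R$ demands, so $h/2-x\le4\varepsilon P$. Altogether $h/2\le8\varepsilon\,\mathbb E[P]\le12\varepsilon\alpha$. ∎
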